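# The Width and Computational Cost of Adaptive Confidence Intervals for the Test Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive confidence interval of Laber and Murphy for the test error of a linear classifier requires an NP-hard optimization on every bootstrap resample. We ask how wide this interval is, and whether it can be computed without solving these problems. The convex relaxation used in practice can have asymptotic coverage exponentially small in the number of features. We show that the width of the exact interval is nevertheless determined, up to constants, by one index of linear dependence among the features on the decision boundary. The underlying result holds for every weighted point set in every dimension: the Gaussian complexity of linear classifiers lies between 0.39 and 1.8 times this index. The index is computable in polynomial time. It gives a valid interval that needs no resampling, and a constant-factor approximation to the Rademacher complexity of halfspaces. Approximation within a factor sufficiently close to one is NP-hard, both for this complexity and for the upper endpoint of the adaptive interval.

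**Keywords:** Test Error, Non-Regular Asymptotics, Rademacher Complexity, Leverage, Matroids

## 1 Introduction

Suppose a linear classifier is fit to $n$ labeled observations with $p$ features, and the same observations must be used to assess its test error. The training error is optimistic, chiefly because the predicted labels of points near the decision boundary respond to noise. The Adaptive Confidence Interval (ACI) of Laber and Murphy (2011) identifies these points by a pretest. It then bootstraps the largest and smallest deviations that any linear classifier can produce on them. Each resample thus poses an integer program, which Laber and Murphy replace by a linear program. Their theory concerns the integer program, while their main experiments use the linear one.

The expected value of such a supremum is essentially the Rademacher complexity of halfspaces, a standard measure of overfitting (Koltchinskii 2001; Bartlett and Mendelson 2002). Vapnik–Chervonenkis (VC) theory bounds it through the dimension (Dudley 1978). Bounds of this type are known to be tight for specially chosen distributions; see Kontorovich and Larsen (2026) for recent results. Much less is known about evaluating the complexity of a given data set. Majorizing measures characterize Gaussian suprema up to constants (Talagrand 1987; Liu 2025), and the expected supremum can be approximated in time polynomial in the size of the index set (Meka 2015). Here, however, that size can be exponential in $p$. Optimizing for one draw of the noise is NP-hard in the worst case, even approximately (Guruswami and Raghavendra 2009), and general algorithms take time exponential in $p$ (Matheny and Phillips 2021). There is also evidence that one cannot efficiently certify that random labels admit no good fit (Daniely 2016; Kothari and Livni 2018).

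We show that the typical size of the supremum can be found without optimizing or certifying any draw. Up to a universal factor, it depends only on which subsets of the feature vectors are linearly independent. To our knowledge, this gives the first constant-factor approximation to the Rademacher complexity of halfspaces on arbitrary data in time polynomial in both $n$ and $p$.

The proof builds on three existing ideas. The first is the expression of optimism as a sum of covariances, in which square roots of leverages already appear (Efron 1986). The second is the reweighting of a design to attain prescribed leverages (Barthe 1998; Forster 2002), used for learning halfspaces by Diakonikolas et al. (2021). The third is separable optimization over a matroid polytope (Edmonds 1970; Fujishige 1980).

Section 2 shows that the relaxed ACI can fail. Section 3 states the characterization, derives the width of the exact ACI, and constructs a replacement. Section 4 gives the algorithm and the hardness result, and Section 5 discusses limitations. Longer proofs are collected in the Appendix.

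## 2 Motivation

Let $(X_i,Y_i)$, $i\le n$, be *iid* from $P$, with $X\in\mathbb R^p\setminus\{0\}$ and $Y\in\{-1,1\}$. Write $V=YX$ and $f_u(v)=1_{v^tu<0}$. Let $\mathbb P_n$ be the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. The coefficient vector $\hat\beta_n$ minimizes $\mathbb P_nL(X,Y,\beta)$ for a loss $L$. The test and training errors are $\tau=Pf_{\hat\beta_n}$ and $\hat\tau=\mathbb P_nf_{\hat\beta_n}$.

Let $\hat\Sigma_n$ be a consistent estimator of the asymptotic covariance $\Sigma$ of $\hat\beta_n$, and let $a_n\to\infty$ with $a_n=o(n)$. The pretest flags the indices
$$N(\beta)=\{i:(X_i^t\beta)^2\le X_i^t\hat\Sigma_nX_i/a_n\}.$$
Let $M_1,\dots,M_n$ be multinomial bootstrap counts, $\hat\beta_n^{(b)}$ the refitted coefficients, and $N^{(b)}=N(\hat\beta_n^{(b)})$. Define
$$S^\pm(A)=\sup_{u\in\mathbb R^p}\frac{\pm1}{\sqrt n}\sum_{i\in A}(M_i-1)f_u(V_i),\tag{1}$$
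$$U_n^\pm=\pm S^\pm(N^{(b)})+\frac1{\sqrt n}\sum_{i\notin N^{(b)}}(M_i-1)f_{\hat\beta_n^{(b)}}(V_i).$$
Let $\hat q^+$ be the $1-\delta/2$ bootstrap quantile of $U_n^+$, and $\hat q^-$ the $\delta/2$ quantile of $U_n^-$. The ACI is
$$[\hat\tau-\hat q^+/\sqrt n,\ \hat\tau-\hat q^-/\sqrt n].$$

The *relaxed* ACI evaluates the sum defining $S^-$ at a minimizer of
$$\sum_{i\in N^{(b)}}\left[M_i(1-V_i^tu)_++(1+V_i^tu)_+\right],\tag{2}$$
and treats $S^+$ analogously. This can only shorten the interval, so validity of the ACI does not pass to its relaxation.

Consider the following *factorial example*. The features are uniform on $\{-1,1\}^p$, the label is an independent fair sign, and $L=(1-V^t\beta)^2$. The assumptions of Laber and Murphy hold, so the exact ACI is asymptotically valid. Write $\Phi$ for the standard normal distribution function and $z_\alpha$ for its quantiles.

**Theorem 2.1.** *In the factorial example, for every $s\ge2z_{1-\delta/(4p)}^2$,*
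$$\limsup_{n\to\infty}\Pr(\tau\in\text{relaxed ACI})\le\Pr(\chi^2_p\le s)+1-\Phi\big(\sqrt s-\sqrt2\,z_{1-\delta/(4p)}\big).$$

Taking $s=p/2$ shows that the coverage is exponentially small in $p$. Taking $p=100$ and $s=64$ shows that a nominal 95% interval has limiting coverage below 1%.

The reason is that, for large $n$, criterion (2) selects a classifier that uses a single feature. It therefore allows for optimism of order $\sqrt{(\log p)/n}$, whereas the actual optimism is of order $\sqrt{p/n}$. This is a large-sample phenomenon and does not conflict with the small-sample agreement reported by Laber and Murphy.

## 3 Span confidence interval

We first define an index that measures the size of suprema like (1) and build an interval from it. We then compare this interval with the exact ACI and give bounds for finite samples.

### 3.1 Construction of the SCI

For a finite measure $\mu$ on $\mathbb R^p\setminus\{0\}$, put
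$$K_\mu(t)=\inf_F\{\mu(F^c)+t\dim F\},\qquad \kappa(\mu)=\frac14\int_0^\infty K_\mu(t)\,t^{-3/2}\,dt,\tag{3}$$
where $F$ ranges over linear subspaces. We call $\kappa$ the *span index*. Since $V\in F$ exactly when $X\in F$, it does not depend on the labels.

Simple cases follow from the identity
$$\frac14\int_0^\infty\min(a,tb)\,t^{-3/2}\,dt=\sqrt{ab}.\tag{4}$$
If $\mu$ has mass $\nu$, then $\sqrt\nu\le\kappa(\mu)\le\sqrt{\nu p}$. The upper value is attained when $\mu(F)\le\nu\dim F/p$ for all $F$. This covers every measure with a density, and the empirical measure of any $n\ge p$ points in general position. If $\mu$ puts masses $\pi_j$ on linearly independent vectors, then $\kappa(\mu)=\sum_j\sqrt{\pi_j}$. For a categorical feature with $p$ levels and $\pi_j\propto j^{-2}$, the index is thus of order $\log p$.

Our main result is the following.

**Theorem 3.1.** *Let $v_1,\dots,v_n\in\mathbb R^p\setminus\{0\}$, let $w_1,\dots,w_n>0$, and put $\mu=\sum_iw_i^2\delta_{v_i}$. Let $\xi_1,\dots,\xi_n$ be iid with mean zero and variance one. Then*
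$$C_1\,\kappa(\mu)\le\mathbb E\sup_{u\in\mathbb R^p}\sum_{i=1}^nw_i\xi_if_u(v_i)\le C_2\,\kappa(\mu),\tag{5}$$
*where $C_1=\mathbb E|\xi_1-\operatorname{med}\xi_1|/\pi$ and $C_2=1.8\sqrt2$. For symmetric $\xi_i$ one may take $C_2=1.8$. For Gaussian $\xi_i$ one may also take $C_1=1/\sqrt{2\pi}$.*

The ratio $C_2/C_1$ is below 4.52 for Gaussian multipliers and below 5.66 for random signs. The Gaussian lower bound is an equality when the $v_i$ are linearly independent.

The two bounds meet for the following reason. Call $\mathbb E\,\xi_if_u(v_i)$ the optimism at point $i$ of a rule $u=u(\xi)$. Applying the VC bound to every subset shows that the squared optimisms of any subset sum to at most a constant times its rank. These rank constraints also describe the leverages that weighted least squares can attain. Under Gaussian noise, the squared optimism of least squares is proportional to its leverage. So, on every design, a suitably weighted least squares fit overfits noise within a constant factor of the best halfspace.

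To construct the interval, set $N=N(\hat\beta_n)$ and $z=z_{1-\delta/2}$. For an index set $A$ write $\mu_A=n^{-1}\sum_{i\in A}\delta_{X_i}$. Define
$$\hat\tau_0=\frac1n\sum_{i\notin N}f_{\hat\beta_n}(V_i),\qquad\hat\sigma^2=\max\{t(1-t):\hat\tau_0\le t\le\hat\tau_0+|N|/n\}.$$
The Span Confidence Interval (SCI) is
$$\hat\tau\pm\hat c_n/\sqrt n,\qquad\hat c_n=1.8\,\kappa(\mu_N)+z\hat\sigma.\tag{6}$$

### 3.2 Properties of the ACI and the SCI

In this subsection $P$ and $p$ are fixed. We assume the following.

(A1) $L$ is convex in $\beta$, and $Q(\beta)=PL(X,Y,\beta)$ is finite with a unique minimizer $\beta^*$.

(A2) A subgradient of $L$ is square integrable at each $\beta$ near $\beta^*$. At $\beta^*$, the function $Q$ is twice continuously differentiable with positive definite Hessian.

Put $\phi_u(v)=1_{v^t\beta^*=0}f_u(v)$ and $\psi_u=\phi_u+f_{\beta^*}$.

(A3) $\Sigma$ is positive definite, and $\sigma^2=\sup_u\operatorname{Var}\psi_u(V)>0$.

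Assumptions (A1) and (A2), with the conditions on $a_n$, are those of Laber and Murphy. They imply $\hat\beta_n-\beta^*=O_P(n^{-1/2})$. Assumption (A3) excludes degenerate limits.

Let $\mathbb G$ be the $P$-Brownian bridge and $U=\sup_u\mathbb G\psi_u$. We use two results of Laber and Murphy (2011, Theorems 3.1 and 3.3). First, $\sqrt n(\hat\tau-\tau)$ lies between two random variables that converge in law to $-U$ and $U$ respectively. Second, the bootstrap laws of $U_n^-$ and $U_n^+$ converge in probability to these same laws.

Let $\mu_0$ be the law of $X$ restricted to the boundary $\{x:x^t\beta^*=0\}$, and let $\nu$ be its mass. Put $\tau_0=Pf_{\beta^*}$ and $\bar\sigma^2=\max\{t(1-t):\tau_0\le t\le\tau_0+\nu\}$.

**Theorem 3.2.** *Assume (A1)–(A3). Then*

1. $(\kappa(\mu_0)-\nu)/\sqrt{2\pi}\le\mathbb EU\le1.8\,\kappa(\mu_0)$;
2. *$\hat q^+$ and $-\hat q^-$ converge in probability to a constant $q$ satisfying*
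$$\frac{\kappa(\mu_0)-3/2}{\sqrt{2\pi}}\le q\le1.8\,\kappa(\mu_0)+z\bar\sigma.$$

In particular, if $\mu_0$ has a density on a $d$-dimensional subspace and $\nu d$ is large, the ACI has width of order $\sqrt{\nu d/n}$, whatever that density is.

The theorem also applies when the Bayes rule is linear. If $0<\nu<1$, then $\kappa(\mu_0)\ge\sqrt\nu>\nu$, so $U$ and $-U$ have different means. Hence case (i) of Corollaries 3.2 and 3.4 of Laber and Murphy, which asserts a common limit under a linear Bayes rule, does not hold. Their argument uses the equality of the marginal laws of the $\mathbb G\phi_u$, which does not make the process constant in $u$. We do not use those corollaries.

**Theorem 3.3.** *Assume (A1)–(A3). Then $\liminf_n\Pr(\tau\in\mathrm{SCI})\ge1-\delta$. Moreover, $\hat c_n$ converges in probability to $c=1.8\,\kappa(\mu_0)+z\bar\sigma$, and*
$$q\le c\le4.52\,q+2.7+z/2.$$
*If $\nu=0$, then $c=q$.*

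The constants in this comparison do not depend on $P$, $p$ or the loss. When the boundary has no mass, the SCI is asymptotically the usual normal interval.

### 3.3 Finite samples

Theorem 3.1 places no restriction on $n$ or $p$. Fix a training set and an index set $A$. Replace the $n$ bootstrap draws by a Poisson($n$) number $n'$ of draws from the same sequence. This changes $S^\pm(A)$ by at most $|n'-n|/\sqrt n$, which has mean at most one.

The multipliers $M_i-1$ are now independent centered Poisson variables, for which $C_1=2/(e\pi)$. Also, changing one of the original draws changes $S^\pm(A)$ by at most $n^{-1/2}$. Theorem 3.1 and the bounded differences inequality therefore give the following.

**Corollary 3.4.** *For every training set, every fixed $A$, either sign and every $t>0$, with bootstrap probability at least $1-2e^{-2t^2}$,*
$$0.23\,\kappa(\mu_A)-1-t\le S^\pm(A)\le2.55\,\kappa(\mu_A)+1+t.$$

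Next let $\kappa_n=\kappa(\mu_{\{1,\dots,n\}})$. For random signs $\epsilon_i$ put $\hat R=\mathbb E_\epsilon\sup_un^{-1/2}\sum_i\epsilon_if_u(V_i)$, and put $D_n=\sup_u\mathbb G_nf_u-\inf_u\mathbb G_nf_u$.

Symmetrization gives $\mathbb ED_n\le4\mathbb E\hat R$. Conversely, centering each $f_u$ in $\hat R$ costs at most $\mathbb E(n^{-1/2}\sum_i\epsilon_i)_+\le1/2$. Splitting the centered sum by the sign of $\epsilon_i$ and applying Jensen's inequality then gives $\mathbb E\hat R\le\mathbb ED_n+1/2$.

Finally, Theorem 3.3 of Mohri et al. (2018), applied to $\{f_u\}$ and $\{1-f_u\}$, gives $\sup_u|\mathbb G_nf_u|\le2\hat R+3\sqrt{\log(4/\delta)/2}$ with probability at least $1-\delta$. Combining these facts with (5) proves the next result.

**Corollary 3.5.** *For all $n$, $p$ and $P$,*
$$\pi^{-1}\mathbb E\kappa_n-1/2\le\mathbb ED_n\le7.2\,\mathbb E\kappa_n.$$
*Furthermore, however the linear classifier is fit, with probability at least $1-\delta$,*
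$$\sqrt n\,|\hat\tau-\tau|\le3.6\,\kappa_n+3\sqrt{\log(4/\delta)/2}.$$

Thus the span index gives the rate of uniform convergence for halfspaces under each individual distribution. In particular, for large $p$ and $n\ge p$, the VC rate $\sqrt{p/n}$ is attained by every feature distribution with a density.

## 4 Computation

For $\mu=\sum_iw_i^2\delta_{v_i}$, let $r(A)$ be the rank of $\{v_i:i\in A\}$. Then
$$K_\mu(t)=\min_{A\subset\{1,\dots,n\}}\Big\{\sum_{i\notin A}w_i^2+t\,r(A)\Big\}.\tag{7}$$
The objective is submodular in $A$ and can be evaluated by Gaussian elimination. For rational data it can therefore be minimized in polynomial time (Grötschel et al. 1981).

The function $K_\mu$ is concave and piecewise linear, with slopes in $\{0,\dots,p\}$. Its pieces can be found by the method of Eisner and Severance (1976). Start with the lines given by the empty set and the full set, and solve (7) where they cross. If the minimum lies strictly below them, it supplies a supporting line with a strictly intermediate integer slope, and we recurse on both sides. At most $2p$ minimizations are needed.

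List the breakpoints $\lambda_j$, each repeated according to the drop in slope there. Then $K_\mu(t)=\sum_j\min(\lambda_j,t)$, and (4) gives $\kappa(\mu)=\sum_j\sqrt{\lambda_j}$. This establishes the following.

**Theorem 4.1.** *For rational $v_i$ and $w_i^2$, the span index can be computed to any prescribed number of digits in deterministic polynomial time. Hence the expectation in (5) can be approximated within a factor of 4.52 for Gaussian multipliers and 5.66 for random signs.*

Unless $\mathrm P=\mathrm{NP}$, these factors cannot be brought arbitrarily close to one.

**Theorem 4.2.** *There is an $\varepsilon>0$ such that each of the following is NP-hard to approximate within a factor $1+\varepsilon$:*

1. *the expectation in (5) with unit weights, for Gaussian multipliers or for random signs;*
2. *the upper endpoint of the exact ACI at any fixed level, for the support vector machine loss $(1-V^t\beta)_++2\|\beta\|^2$, the plug-in $\hat\Sigma_n$ and $a_n=\sqrt n$.*

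*This holds even if each feature vector has at most two nonzero entries, each equal to $\pm1$.*

The choice $a_n=\sqrt n$ is the one Laber and Murphy recommend for large $n$.

## 5 Discussion

The suprema in the ACI are hard to compute for a given resample, but their size is governed by linear dependence alone. This permits a valid polynomial-time interval whose limiting width is within constants of the exact one. Some constant loss in approximating the ACI is unavoidable.

Several limitations remain. The SCI is asymptotically at least as wide as the exact ACI, and we have not studied it by simulation. Theorem 3.3 holds for each fixed $P$, whereas the distribution-free interval of Corollary 3.5 forgoes the pretest. Corollary 3.4 holds the flagged set fixed across resamples; the resample-dependent set is covered asymptotically by Theorem 3.2. Finally, we do not claim that 1.8 is the best upper constant. Any improvement to the VC constant in Lemma A.2, even for halfspaces only, carries over to Theorem 3.1 unchanged.

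## Appendix: Proofs

### A.1 Proof of Theorem 2.1

Here $V$ is uniform on the cube, $\beta^*=0$ and $\Sigma=I$. Since $\hat\beta_n^{(b)}=O_P(n^{-1/2})$ and $a_n=o(n)$, all points are flagged with probability tending to one. Put $D=\sum_i(M_i-1)V_i$. Criterion (2) then equals
$$2n-D^tu+\sum_i\left[M_i(V_i^tu-1)_++(-V_i^tu-1)_+\right].$$
The last sum vanishes if $\|u\|_1\le1$. Otherwise it is at least $n_0(\|u\|_1-1)$, where $n_0$ is the smallest number of times a vertex of the cube occurs among the $V_i$.

Conditionally on the data, $D/\sqrt n$ converges in law to $N(0,I)$. So, with probability tending to one, $n_0>\|D\|_\infty$ and $|D_j|$ has a unique maximizer $j$. The unique minimizer of (2) is then $\tilde u=\operatorname{sign}(D_j)e_j$.

Because $f_{\tilde u}(V_i)=(1-V_i^t\tilde u)/2$, the relaxed value of $U_n^-$ is $-\|D\|_\infty/(2\sqrt n)$. Hence the relaxed $-2\hat q^-$ converges in probability to the $1-\delta/2$ quantile of $\|N(0,I)\|_\infty$. By the union bound, this quantile is at most $z_{1-\delta/(4p)}$.

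Now let $W_v$, $v\in\{-1,1\}^p$, be *iid* $N(0,2^{-p})$, and put $Z=\sum_vW_vv\sim N(0,I)$. We have $\sqrt n\hat\beta_n=\mathbb G_nV+o_P(1)$, and almost surely no $v^tZ$ vanishes. The central limit theorem for the cell counts and the continuous mapping theorem give
$$2\sqrt n(\tau-\hat\tau)\rightsquigarrow T=\sum_vW_v\operatorname{sign}(v^tZ).$$
The multinomial centering drops out because the functions involved are odd.

Given $Z$, the variable $T$ is normal with mean $m_Z=2^{-p}\sum_v|v^tZ|$. Its variance is
$$1-\Big\|2^{-p}\sum_vv\operatorname{sign}(v^tZ)\Big\|^2\le1-m_Z^2/\|Z\|^2.$$
The sharp Khintchine inequality (Szarek 1976) states that $m_Z\ge\|Z\|/\sqrt2$. On $\{\|Z\|^2>s\}$ the mean therefore exceeds $\sqrt{s/2}$, and the variance is at most $1/2$. The limiting coverage is at most $\Pr(T\le z_{1-\delta/(4p)})$, and the bound follows. ∎

### A.2 Proof of Theorem 3.1

By restricting to their span, we may assume that the $v_i$ span $\mathbb R^p$. Define the polytope
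$$\mathcal P=\Big\{\omega\in[0,\infty)^n:\sum_{i\in A}\omega_i\le r(A)\text{ for all }A\Big\}.$$
For $\theta\in\mathbb R^n$, put $\Lambda_\theta=\sum_ie^{\theta_i}v_iv_i^t$ and define the leverages $h_i(\theta)=e^{\theta_i}v_i^t\Lambda_\theta^{-1}v_i$. The first lemma combines standard arguments of Fujishige (1980) and Barthe (1998).

**Lemma A.1.** *We have $\kappa(\mu)=\max_{\omega\in\mathcal P}\sum_iw_i\sqrt{\omega_i}$, and the maximizer is a limit of vectors $h(\theta)$.*

*Proof.* For $\omega\in\mathcal P$ and any $A$,
$$\sum_i\min(w_i^2,t\omega_i)\le\sum_{i\notin A}w_i^2+t\,r(A).\tag{8}$$
By (4) and (7), $\sum_iw_i\sqrt{\omega_i}\le\kappa(\mu)$.

Let $\omega$ be a maximizer. All its coordinates are positive, since otherwise a small step toward $(1/n,\dots,1/n)\in\mathcal P$ would improve it. Call $A$ *tight* if $\sum_{i\in A}\omega_i=r(A)$. By submodularity of $r$, tight sets are closed under unions and intersections. Each $i$ lies in a tight set, since otherwise $\omega_i$ could be increased. Let $T_i$ be the smallest such set.

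For $j\in T_i$, moving a little mass from $\omega_j$ to $\omega_i$ preserves feasibility. Optimality therefore implies $w_j^2/\omega_j\ge w_i^2/\omega_i$. Thus $A_t=\{i:w_i^2>t\omega_i\}$ is a union of sets $T_i$, and is tight. Equality holds in (8) at $A=A_t$, and integrating over $t$ proves the first claim.

The full index set is also tight. By Edmonds (1970), the points of $\mathcal P$ with coordinate sum $p$ are the convex combinations of indicator vectors of bases. By the Cauchy–Binet formula, there is a constant $C>0$ such that, for all $\theta$,
$$\det\Lambda_\theta=\sum_{B\text{ a basis}}\det(v_B)^2e^{\sum_{i\in B}\theta_i}\ge C\max_Be^{\sum_{i\in B}\theta_i}\ge Ce^{\theta^t\omega}.$$
So the smooth function $\log\det\Lambda_\theta-\theta^t\omega$ is bounded below. Its gradient is $h(\theta)-\omega$. Adding $\eta\sqrt{1+\|\theta\|^2}$ and minimizing gives a point with $\|h(\theta)-\omega\|\le\eta$, for any $\eta>0$. ∎

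With an unspecified constant, the next lemma is classical (Dudley 1978). We include a proof because (6) needs a numerical value. It follows the ideas of chaining with information (Asadi et al. 2018) and of bounding prediction errors by label entropy (Haussler et al. 1994).

**Lemma A.2.** *If $\mathcal S\subset\{0,1\}^n$ has VC dimension at most $d$, where $d\ge1$, then for all $w\in[0,\infty)^n$,*
$$\mathbb E\max_{s\in\mathcal S}\sum_iw_i\xi_is_i\le C_2\sqrt d\,\|w\|.$$

*Proof.* It suffices to treat random signs $\epsilon_i$, with constant 1.8. For symmetric $\xi_i$, condition on the $|\xi_i|$ and use Jensen's inequality. For general $\xi_i$, first subtract an independent copy, which costs a factor $\sqrt2$.

Assume $\|w\|=1$ and all $w_i>0$. Recode $\mathcal S$ in $\{-1,1\}^n$, and let $s=s(\epsilon)$ be a maximizer. We must show that $\rho=\mathbb E\sum_iw_i\epsilon_is_i\le3.6\sqrt d$.

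Let $J=(J_1,J_2,\dots)$ be *iid* indices with probabilities $w_i^2$, independent of $\epsilon$. Put $\mathcal F_m=\sigma(J,s_{J_1},\dots,s_{J_m})$, and define the martingales
$$A_m=\mathbb E[\epsilon\mid\mathcal F_m],\qquad B_m=(w_i\mathbb E[s_i\mid\mathcal F_m])_i.$$
Let $\alpha_m=\mathbb E\|A_m-A_{m-1}\|^2$ and $b_m=1-\mathbb E\|B_m\|^2$. Since $A_0=0$ and $B_m\to(w_is_i)_i$ boundedly, orthogonality of increments gives
$$\rho=\sum_{m\ge1}\mathbb E(A_m-A_{m-1})^t(B_m-B_{m-1})\le\sum_{m\ge1}\sqrt{\alpha_m(b_{m-1}-b_m)}.\tag{9}$$

Put $\Psi(m)=\int_0^m\min(1,d/x)\,dx$. By Sauer's lemma, the entropy of $(s_{J_1},\dots,s_{J_m})$ given $J$ is at most $\Psi(m)$.

For an event $G$ and $a=\mathbb E[\epsilon\mid G]$, we have
$$e^{\|a\|^2}\le\mathbb E[e^{a^t\epsilon}\mid G]\le e^{\|a\|^2/2}/\Pr(G).$$
Thus $\|a\|^2\le2\log(1/\Pr(G))$, and averaging over the revealed signs gives $\sum_{k\le m}\alpha_k=\mathbb E\|A_m\|^2\le2\Psi(m)$.

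Also $b_{k-1}=\mathbb E\operatorname{Var}(s_{J_k}\mid\mathcal F_{k-1})$, and the variance of a sign is at most its entropy divided by $\log2$. The chain rule gives $\sum_{k\le m}b_{k-1}\le\Psi(m)/\log2$.

Let $\gamma_m=\sqrt{m+9d}$ and $c_m=2(\gamma_m-\gamma_{m-1})$. The sequence $c_m$ decreases, and $c_m\ge1/\gamma_m$. Suppose $x_m\ge0$ has partial sums at most $\Psi(m)$. Summation by parts, followed by Chebyshev's integral inequality on each $[m-1,m]$, gives
$$\sum_mc_mx_m\le\int_0^\infty\frac{\min(1,d/x)}{\sqrt{x+9d}}\,dx=\Big[2(\sqrt{10}-3)+\tfrac23\log(3+\sqrt{10})\Big]\sqrt d<1.54\sqrt d.$$
Hence $\sum_m\alpha_m/\gamma_m\le3.08\sqrt d$, and
$$\sum_m\gamma_m(b_{m-1}-b_m)\le\gamma_0+\tfrac12\sum_mc_mb_{m-1}\le4.12\sqrt d.$$
By (9) and the Cauchy–Schwarz inequality, $\rho^2\le3.08\cdot4.12\,d<3.6^2d$. ∎

*Upper bound in (5).* On $\{v_i:i\in A\}$, the class $\{f_u\}$ has VC dimension at most $r(A)$. Indeed, if $\sum_ic_iv_i=0$ with some $c_i>0$, no $u$ can have $v_i^tu<0$ exactly for those $i$ with $c_i>0$.

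Let $\tilde u=\tilde u(\xi)$ attain the supremum in (5), and put $o_i=(\mathbb E\,\xi_if_{\tilde u}(v_i))_+$. Apply Lemma A.2 on $A$ with the deterministic weights $o_i$:
$$\sum_{i\in A}o_i^2=\mathbb E\sum_{i\in A}o_i\xi_if_{\tilde u}(v_i)\le C_2\sqrt{r(A)}\Big(\sum_{i\in A}o_i^2\Big)^{1/2}.$$
Thus $(o_i^2/C_2^2)_i\in\mathcal P$. By Lemma A.1, the expected supremum is at most $\sum_iw_io_i\le C_2\kappa(\mu)$.

*Lower bound in (5).* Fix $\theta$. The matrix $H_{ij}=e^{(\theta_i+\theta_j)/2}v_i^t\Lambda_\theta^{-1}v_j$ is an orthogonal projection with diagonal $h_i=h_i(\theta)$. For $g\sim N(0,I_n)$, set
$$u=-\Lambda_\theta^{-1}\sum_je^{\theta_j/2}g_jv_j.$$
Then $f_u(v_i)=1_{(Hg)_i>0}$, and the correlation between $g_i$ and $(Hg)_i$ is $\sqrt{h_i}$. For Gaussian multipliers take $\xi=g$, which gives $\mathbb E\,\xi_if_u(v_i)=\sqrt{h_i/(2\pi)}$.

In general, let $F^{-1}$ be the quantile function of $\xi_1$. Realize the multipliers as $\xi_i=F^{-1}((1+t_i\operatorname{sign}g_i)/2)$, with $t_i$ *iid* uniform on $(0,1)$ and independent of $g$. Then $\mathbb E[\xi_i\mid g]=\gamma\operatorname{sign}g_i$, where $\gamma=\mathbb E|\xi_1-\operatorname{med}\xi_1|$. The bivariate normal orthant formula gives
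$$\mathbb E\,\xi_if_u(v_i)=\frac\gamma\pi\arcsin\sqrt{h_i}\ge\frac\gamma\pi\sqrt{h_i}.$$
In both cases the expected supremum is at least $C_1\sum_iw_i\sqrt{h_i(\theta)}$. Lemma A.1 completes the proof. ∎

### A.3 Proof of Theorem 3.2

For measures of mass at most one,
$$|K_\mu(t)-K_{\mu'}(t)|\le\min\Big\{tp,\ \sup_F|\mu(F^c)-\mu'(F^c)|\Big\}.\tag{10}$$
Subspaces form a VC class, since they shatter only linearly independent sets. Let $N_0=\{i:X_i^t\beta^*=0\}$. The Glivenko–Cantelli theorem, (10) and (4) show that $\kappa(\mu_{N_0})\to\kappa(\mu_0)$ almost surely. These variables are bounded by $\sqrt p$.

Let $\xi_i$ be standard normal and independent of the data. The class $\{\xi\phi_u(v)\}$ is VC-subgraph with a square integrable envelope. Hence the process $n^{-1/2}\sum_i\xi_i\phi_u(V_i)$ converges weakly, and its supremum is bounded in $L^2$ (van der Vaart and Wellner 1996, Theorems 2.5.2 and 2.14.1). Comparing covariances, the limit is
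$$\mathbb W(u)=\mathbb G\phi_u+Z_0P\phi_u,$$
with $Z_0$ an independent standard normal variable. Applying Theorem 3.1 conditionally on the data and passing to the limit gives
$$\kappa(\mu_0)/\sqrt{2\pi}\le\mathbb E\sup_u\mathbb W(u)\le1.8\,\kappa(\mu_0).$$
Now $\mathbb EU=\mathbb E\sup_u\mathbb G\phi_u$. By Jensen's inequality and $0\le P\phi_u\le\nu$,
$$\mathbb EU\le\mathbb E\sup_u\mathbb W(u)\le\mathbb EU+\nu/\sqrt{2\pi}.$$
This proves part 1.

The support of a tight centered Gaussian process is a linear space, so the support of $U$ is an interval. Its quantiles are therefore unique. Bootstrap consistency then shows that $\hat q^+$ and $-\hat q^-$ converge to the $1-\delta/2$ quantile $q$ of $U$.

Let $m$ be the median of $U$. Gaussian isoperimetry (Borell 1975) gives
$$\Pr(U>m+\sigma t)\le1-\Phi(t),\qquad t\ge0.\tag{11}$$
Thus $m\le q\le m+z\sigma$ and $\mathbb EU\le m+\sigma/\sqrt{2\pi}$. The median of a convex function of a Gaussian vector is at most its mean (Kwapień 1994), so $m\le\mathbb EU$. Finally, $\psi_u$ is an indicator with mean in $[\tau_0,\tau_0+\nu]$, so $\sigma\le\bar\sigma\le1/2$. Part 2 now follows from part 1. ∎

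### A.4 Proof of Theorem 3.3

With probability tending to one, $a_n\|\hat\beta_n-\beta^*\|^2$ is below the smallest eigenvalue of $\hat\Sigma_n$. On that event $N_0\subset N$.

Put $\eta_n=\|\hat\beta_n-\beta^*\|+(\|\hat\Sigma_n\|/a_n)^{1/2}=o_P(1)$. A point with $|X_i^t\beta^*|>\eta_n\|X_i\|$ is not flagged, and $\hat\beta_n$ and $\beta^*$ classify it alike. The remaining off-boundary points have empirical mass
$$\mathbb P_n(0<|X^t\beta^*|\le\eta_n\|X\|)=o_P(1).$$
Hence $|N\triangle N_0|/n\to0$ and $\hat\tau_0\to\tau_0$ in probability. With (10), this gives $\hat c_n\to c$.

By the preceding proof, $c\ge m+z\sigma$. Letting $t\uparrow z$ in (11) gives $\Pr(U\ge c)\le\delta/2$. The bounds on $\sqrt n(\hat\tau-\tau)$ quoted in Section 3.2 and the portmanteau theorem show that each tail has limiting probability at most $\delta/2$.

The comparison with $q$ follows from Theorem 3.2, since $1.8\sqrt{2\pi}<4.52$. If $\nu=0$, then $U\sim N(0,\bar\sigma^2)$ and $c=z\bar\sigma=q$. ∎

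### A.5 Proof of Theorem 4.2

For a multigraph with $m$ edges, let $\chi\ge1/2$ be the largest fraction of edges in a cut. Approximating $\chi$ within any factor below $17/16$ is NP-hard (Håstad 2001). So is determining it within $1/100$.

*A three-point calculation.* Fix a law for $\xi$ with mean zero and variance one. Put $a=\mathbb E(\xi_1)_+$ and $b=\mathbb E\max(0,\xi_1,\xi_1+\xi_2)$. This maximum is at most $(\xi_1)_++(\xi_2)_+$, strictly so when $\xi_1<0<\xi_2$. Hence $\Delta=a-b/2>0$.

Let $\zeta$ be a sum of $k$ further copies of $\xi$. With $\Gamma(x_1,x_2,x_3)=\max(0,x_1,x_1+x_2,x_1+x_2+x_3)$, define
$$G_1=\mathbb E\Gamma(\zeta,\xi_1,\xi_2),\quad G_2=\mathbb E\Gamma(\xi_1,\zeta,\xi_2),\quad G_3=\mathbb E\Gamma(\xi_1,\xi_2,\zeta).$$
In each case $|\Gamma-\zeta_+|\le|\xi_1|+|\xi_2|$. The three conditional means of $\Gamma-\zeta_+$ given $\zeta$ tend to $(b,a,0)$ as $\zeta\to\infty$, and to $(0,a,b)$ as $\zeta\to-\infty$. By the central limit theorem, $G_2-G_1\to\Delta$ and $G_3-G_1\to0$ as $k\to\infty$.

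*Part 1.* Use one coordinate for each vertex and $T$ coordinates for each edge. For each coordinate $l$ of an edge $\{i,j\}$, include the vectors $e_l-e_i$ and $e_l-e_j$, and $k$ copies of $e_l$. There are $n=(k+2)Tm$ vectors. Let $R$ be the expectation in (5) with unit weights.

Slightly increasing all edge coordinates of $u$ preserves every indicator and makes every inner product nonzero. After a further perturbation, we may therefore assume that the vertex coordinates are distinct and nonzero.

Fix the vertex coordinates. As $u_l$ decreases, its indicators switch on at the thresholds $0$, $u_i$ and $u_j$. The best contribution of coordinate $l$ is thus $\Gamma$ applied to the three corresponding multipliers, in decreasing order of threshold. Its mean is $G_2$ if $u_iu_j<0$, and $G_1$ or $G_3$ otherwise.

We have $\mathbb E\Gamma^2\le3(k+2)$. For each edge and each of the six orders, the sum over its $T$ coordinates therefore has mean absolute deviation at most $\sqrt{3(k+2)T}$. Summing over edges and orders shows, when $G_2>G_1$, that
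$$\Big|\frac R{Tm}-G_1-(G_2-G_1)\chi\Big|\le|G_3-G_1|+6\sqrt{3(k+2)/T}.$$
Choose the constant $k$, and then $T$, so that $G_2-G_1\ge\Delta/2$ and the right side is at most $\Delta/1000$. Since $R/(Tm)\le k+2$, approximating $R$ with relative error $\Delta/(1000(k+2))$ determines $\chi$ within $4/1000$. The constants $G_1$ and $G_2$ are needed only to a fixed precision. This proves part 1.

*Part 2.* Take the same vectors as $V_1,\dots,V_n$, with $k$ and $T$ chosen for $\xi=1-\text{Poisson}(1)$. Replacing the graph by polynomially many disjoint copies leaves $\chi$ unchanged. We may thus assume that each $V_i$ has a nonzero inner product with at most $n^{1/5}$ of the $V_j$.

All these inner products lie in $\{0,1,2\}$. At $\beta=(4n)^{-1}\sum_jM_jV_j$ every margin is at most $1/2$, and the gradient of the bootstrap criterion vanishes. This point is therefore $\hat\beta_n^{(b)}$. Taking all $M_j=1$ shows that $\hat\tau=0$. The Hessian is $4I$, so the plug-in estimator $\hat\Sigma_n$ is the sample covariance of the $V_j$ divided by 16.

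With bootstrap probability tending to one, $\max_jM_j\le\log n$. For large $n$ and every $i$, we then have
$$16(X_i^t\hat\beta_n^{(b)})^2\le4n^{-8/5}\log^2n,\qquad16X_i^t\hat\Sigma_nX_i\ge\frac{1-n^{-4/5}}n.$$
With $a_n=\sqrt n$, all points are therefore flagged.

By the argument preceding Corollary 3.4, $S^-(\{1,\dots,n\})$ is within $1+t$ of $R/\sqrt n$ with probability at least $1-2e^{-2t^2}$. The upper endpoint of the ACI is thus $R/n+O(n^{-1/2})$. Approximating it with the relative error above determines $\chi$ within $1/100$ for all large $n$. ∎
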